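# ON THE DIFFICULTY OF SELECTING RADIAL BASIS FUNCTIONS IN THE PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Any $N$ distinct white and black points can be separated by a linear inequality in the unit-width Gaussians centered at those points. We consider the problem of using as few of these Gaussians as possible. On the line the optimum is easy to approximate within a constant factor. We show that in the plane, for rational points given in binary, it is NP-hard to approximate within $N^{1-\epsilon}$, for every fixed $\epsilon>0$. It is also $W[1]$-hard, under randomized reductions, to tell whether $k$ of the Gaussians suffice or $N^{1-\epsilon}$ are needed. The same bounds hold for selecting monomials in two variables from a given list, and both problems are $W[P]$-hard if some of the functions may be used at no cost. Our proof uses Descartes' rule of signs to encode a linear program in a planar point set.

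**Key words.** radial basis function, sparse classifier, hardness of approximation, parameterized complexity

**AMS subject classifications.** 68Q17, 68Q27, 62H30

## 1. Introduction.

When a set $W$ of *white* points and a set $B$ of *black* points cannot be separated by a hyperplane, a common remedy is to add functions of the points as extra variables. A standard choice is one Gaussian centered at each of the $N=|W|+|B|$ points. This always makes separation possible, and one then tries to keep as few of the Gaussians as one can [2, 15]. Let $g(W,B)$ be the smallest number that will do.

Grigni, Mirelli, and Papadimitriou [6] raised the question of minimizing the number of extra functions, naming radial basis functions and monomials as examples. They abstracted it as the *smallest separating inequality problem*. They proved this problem hard for $W[2]$, and hard for $W[P]$ when some variables are free of charge. Amaldi and Kann [1] showed that it cannot be approximated within $2^{\log^{1-\epsilon}n}$, for $n$ variables, unless NP has quasi-polynomial algorithms. The reductions of [6] also carry over later bounds for fixed-parameter algorithms: a nearly logarithmic factor from set cover [10], and, with free variables, factors $n^{o(1)}$ from monotone circuits [7, 11].

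In all of these results the reduction is allowed to choose the values of the variables. Gaussians in a fixed dimension leave it very little choice, and on the line the problem is settled, up to a constant factor, by counting color changes. We know of no earlier hardness of approximation result for selecting Gaussians or monomials in a fixed dimension.

In this paper we show that two dimensions already make the problem essentially as hard to approximate as it could be. Given a matrix $A$, we draw one rectilinear polygon for each column, and make its corners available as centers. We also place points of alternating colors very close to three lines. By Descartes' rule of signs, a short separating sum must almost vanish on these lines. Its coefficients then almost cancel along every horizontal, vertical, and diagonal, and this forces them to describe a solution of $Ax=0$. Combining the construction with a gap theorem for sparse nonnegative solutions, we obtain two results.

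**THEOREM 1.1.** *For every fixed $0<\epsilon<1/2$ it is NP-hard, given $W,B\subseteq\mathbb Q^2$ in binary, to distinguish $g(W,B)\le N^{\epsilon}$ from $g(W,B)\ge N^{1-\epsilon}$. Hence, unless P=NP, no polynomial-time algorithm approximates $g(W,B)$ within $N^{1-\epsilon}$ for any fixed $\epsilon>0$.*

**THEOREM 1.2.** *For every fixed $0<\epsilon<1/2$ it is $W[1]$-hard under randomized reductions with one-sided error, given $W,B\subseteq\mathbb Q^2$ in binary and a parameter $k$, to distinguish $g(W,B)\le k$ from $g(W,B)\ge N^{1-\epsilon}$.*

The exponent is optimal, since $N$ Gaussians always suffice, and so is the dimension. Two restrictions are essential to our proof. First, the coordinates have polynomially many bits, and some points are exponentially close to the decision boundary. Second, the centers must be selected from the given points. We prove nothing about freely placed centers. Note also that Theorem 1.2 concerns $W[1]$, whereas the exact problem with arbitrary variables is hard for $W[2]$.

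The geometric part of the proof borrows from discrete tomography. There, three directions are known to make reconstruction NP-hard [5], and vanishing line sums are studied through generating polynomials [9]. Our encoding is also in the spirit of the universality theorem of De Loera and Onn [4].

Section 2 gives the construction and deduces the two theorems from the gap theorem, which is proved in Section 3. Finally, in Section 4 we turn to monomials and to free variables.

## 2. Definitions and proofs.

Let $W$ and $B$ be disjoint finite point sets. A set $E\subseteq W\cup B$ *suffices* if there are real numbers $a_c$ and $b$ such that
$$\sum_{c\in E}a_c\,e^{-|p-c|^2/2}-b$$
is positive for $p\in W$ and negative for $p\in B$. Thus $g(W,B)$ is the least size of a set that suffices. The set $W\cup B$ suffices, because the Gaussian kernel matrix is positive definite. After multiplying by $e^{|p|^2/2}$ and rescaling the $a_c$, we may work instead with
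$$f(p)=\sum_{c\in E}a_c\,e^{c\cdot p}-b\,e^{|p|^2/2}. \tag{2.1}$$

For example, suppose that the points lie on the real line, and that their color changes $r\ge1$ times. Any $r+1$ exponentials have a combination that changes sign exactly at $r$ prescribed places, so any $r+1$ centers suffice. On the other hand, the derivative of a sum of $k$ Gaussians has the form $e^{-p^2/2}\sum_c a_c(c-p)e^{cp}$, and so has at most $2k-1$ zeros. The sum therefore takes the value $b$ at most $2k$ times. Hence $r/2\le g(W,B)\le r+1$.

Let $A$ be an $m\times n$ matrix with entries in $\{0,1,-1\}$, and with no zero row or column. Let $w_j$ be the number of nonzero entries in column $j$, and call $Z=\sum_jw_j$ the *size* of $A$. We assume $Z\ge2$. A *solution* is a nonzero vector $x\ge0$ with $Ax=0$. Define
$$\operatorname{cost}(A)=\min_x\sum_{j:\,x_j>0}(4w_j+4),$$
where $x$ ranges over the solutions. The cost is infinite if there are none.

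We first construct the polygons. The *level* of a point $(u,v)$ is $u+v$. The *bar* $[u\to u';\ell]$ consists of two points with the same ordinate and with abscissas $u$ and $u'$, placed so that the left one has level $\ell$. The point with abscissa $u$ has sign $+1$, and the other has sign $-1$. Put $S=10Z$, $P=(n+1)S$, and
$$\ell(i,+1)=(2i-1)P,\qquad \ell(i,-1)=2iP,\qquad \ell_j=(2m+2)P-2j^2 .$$
Consider column $j$. Write $w=w_j$ and $o=-Sj$, and let its nonzero entries be $\sigma_1,\dots,\sigma_w$, in rows $i_1,\dots,i_w$. The set $C_j$ is the union of the bars
$$\begin{array}{ll}
[\,o+2l-2\to o+2l;\ \ell(i_l,\sigma_l)\,], & l=1,\dots,w,\\[2pt]
[\,o+2w\to o+2w+1;\ \ell_j\,], &\\[2pt]
[\,o+2l+1\to o+2l-1;\ \ell(i_l,-\sigma_l)\,], & l=w,\dots,1,\\[2pt]
[\,o+1\to o;\ \ell_j\,]. &
\end{array}$$
Thus we travel right along the even offsets and return along the odd ones. We call the two bars at level $\ell_j$ *high* and the others *low*. The positive point of the last bar is the *tip* $\tau_j$. Let $C=\bigcup_jC_j$, and write $\sigma(c)$ for the sign of $c$. Define the vectors
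$$d_1=(1,0),\quad d_2=(0,1),\quad d_3=(1,1),$$
$$d_1'=(0,-1),\quad d_2'=(1,0),\quad d_3'=(0,1),\qquad \theta_j=(S-4j,\,S).$$
We shall need four properties.

**(P1)** *A horizontal or vertical line that meets $C$ contains exactly two of its points, of opposite signs. These pairs link each $C_j$ into a single cycle.*

Different columns use disjoint abscissas, all in $(-P,0)$, and each abscissa starts one bar and ends one. It remains to check that different bars have different ordinates. The ordinate of a low bar is less than $(2m+1)P$. Its residue modulo $P$ determines the left abscissa of the bar, and hence the bar. The high bars have ordinates $y_j=\ell_j+Sj$ and $y_j-2w_j$. These exceed $(2m+1)P$, and they are distinct because $y_{j+1}-y_j=S-4j-2>2w_{j+1}$. In particular $|C_j|=4w_j+4$, and $Z\le|C|\le8Z$.

**(P2)** *Give each $c\in C_j$ the weight $\sigma(c)x_j$. Then the total weight on each level is $0$ or $\pm(Ax)_i$ for some $i$, and every $(Ax)_i$ occurs.*

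Indeed, the two high bars of a column cancel on both of their levels. Level $\ell(i,\pm1)$ receives $\pm(Ax)_i$, and level $\ell(i,\pm1)+2$ receives its negative.

**(P3)** *For $i=1,2,3$, the maximum of $d_i\cdot c$ on $C_j$ is attained at exactly two points, a positive one $c^+$ and a negative one $c^-$, and $d_i'\cdot(c^+-c^-)\ge1$. For $i=2,3$ we have $c^+=\tau_j$.*

For $i=1$ these are the two points with abscissa $o+2w+1$, of which the negative one is higher. For $i=2$ they form the last bar. For $i=3$ they are the right ends of the high bars, of which the tip is higher.

**(P4)** *If $p=(u,v)$ with $0<u<v$, and $c\in C_j\setminus\{\tau_j\}$, then $p\cdot(\tau_j-c)\ge\min(u,v-u)$. Moreover, $\tau_j$ is the unique maximizer of $\theta_j\cdot c$ on $C$.*

The first statement follows from (P3) and $p=ud_3+(v-u)d_2$. Given the first, for the second we need only compare tips, and $\theta_j\cdot(\tau_j-\tau_{j'})=2S(j-j')^2$.

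These properties survive translation. Translate $C$ by an integer vector of length $Z^{O(1)}$, so that each of its points $(u,v)$ satisfies $\min(u,v-u)\ge|C|$. Let $\lambda=Z^{O(1)}$ be an integer larger than $10Z^2$ and larger than every coordinate in $C$. Let $T=20Z$, and let $\eta>0$ be small. The sets $W(A)$ and $B(A)$ consist of the following points:

- the points of $C$, and the points $\lambda\theta_1,\dots,\lambda\theta_n$, all white;
- for $i=1,2,3$ and each integer $t$ with $iT<t\le(i+1)T$, the point $q_{i,t}=t\lambda d_i+(-1)^t\eta\,d_i'$, white for even $t$ and black for odd $t$.

There are $N$ points, with $Z\le N\le69Z$.

Call a quantity *negligible* if its absolute value is at most $\eta\,2^{Z^{O(1)}}$, where the implied constant does not depend on $\eta$ or $A$. We make only a fixed number of such estimates. We may therefore take $\eta=2^{-Z^{\gamma}}$, with an integer constant $\gamma$ so large that every negligible quantity below is at most $e^{-\lambda}$. The construction then takes polynomial time.

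The next three lemmata determine which small sets suffice.

**LEMMA 2.1.** *If $x$ is a solution, then $\bigcup_{j:\,x_j>0}C_j$ suffices.*

*Proof.* Let $F_j(p)=\sum_{c\in C_j}\sigma(c)e^{c\cdot p}$, and let $f=\sum_jx_jF_j$. If $p$ lies in $C$ or is one of the points $\lambda\theta_{j'}$, then (P4) gives
$$F_j(p)\ge e^{\tau_j\cdot p}\bigl(1-|C|e^{-|C|}\bigr)>0$$
for every $j$. Hence $f(p)>0$.

By (P1) and (P2), the coefficients of $f$ sum to zero on every line perpendicular to $d_i$. Hence $f$ vanishes at $q=t\lambda d_i$. By (P3), the derivative of $F_j$ at $q$ in the direction $d_i'$ is
$$\sum_{c\in C_j}\sigma(c)\,(d_i'\cdot c)\,e^{c\cdot q}\ \ge\ e^{c^+\cdot q}\bigl(1-|C|\lambda e^{-\lambda}\bigr)\ \ge\ \tfrac12 .$$
Within distance $\eta$ of $q$ this derivative changes negligibly, so it stays positive. Thus $f$ is strictly increasing there in the direction $d_i'$, and $f(q_{i,t})$ has sign $(-1)^t$. □

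For the converse we need a quantitative form of Descartes' rule.

**LEMMA 2.2.** *Let $\varphi(t)=\sum_{l=1}^r\alpha_le^{\nu_lt}-be^{\kappa t^2}$, where $\kappa\ge1$ and the $\nu_l$ differ pairwise by at least $1$. Let $\delta\ge0$, and suppose that $(-1)^t\varphi(t)\ge-\delta$ for $2r+2$ consecutive integers $t$. If $U\ge2$ bounds $r$, $\kappa$, and all $|\nu_l|$ and $|t|$, then $|b|$ and all $|\alpha_l|$ are at most $\delta\,2^{U^{O(1)}}$.*

*Proof.* Write $\prod_l(e^{\nu_l}-z)=\sum_{j=0}^r\pi_jz^j$. The coefficient $\pi_j$ has sign $(-1)^j$, and $e^{-U^2}\le|\pi_j|\le2^Ue^{U^2}$.

Suppose first that $b=0$. In this case we use only $r+1$ consecutive integers $t_0,\dots,t_0+r$. Since $\sum_j\pi_j\varphi(t_0+j)=0$, we have
$$\sum_{j=0}^r|\pi_j|\,(-1)^{t_0+j}\varphi(t_0+j)=0 .$$
The $j$th term is at least $-\delta|\pi_j|$. Every term is therefore at most $\delta\sum_j|\pi_j|$ in absolute value, and so $|\varphi(t_0+j)|\le\delta\,2^{U^{O(1)}}$. The $\alpha_l$ are recovered from $r$ of these values by a Vandermonde system. Its entries are at most $2^{U^{O(1)}}$, and its determinant is at least $2^{-U^{O(1)}}$ in absolute value. Cramer's rule gives the bound.

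In general, let $\psi(t)=\sum_j\pi_j\varphi(t+j)$. Then $(-1)^t\psi(t)\ge-\delta\sum_j|\pi_j|$ for $r+2$ consecutive integers, and
$$e^{-\kappa t^2}\psi(t)=-b\sum_{j=0}^r\pi_je^{\kappa j^2}e^{2\kappa jt}.$$
This is a sum of $r+1$ exponentials, so the first case bounds $|b\pi_0|$, and hence $|b|$. Now absorb the term $be^{\kappa t^2}$ into the error, and apply the first case to the rest of $\varphi$. □

**LEMMA 2.3.** *If $E$ suffices and $|E|\le|C|$, then there is a solution $x$ such that $C_j\subseteq E$ whenever $x_j>0$.*

*Proof.* Take a separating function (2.1), scaled so that the largest of $|b|$ and the $|a_c|$ is $1$. Put $a_c=0$ for $c\notin E$. Round every point $q_{i,t}$ to $t\lambda d_i$, both as a center and as an argument. All points are now integral, and the values of $f$ at them have changed negligibly.

The restriction of $f$ to the points $t\lambda d_i$ has the form required by Lemma 2.2. Its coefficients $\alpha_l$ are the sums of the $a_c$ along lines perpendicular to $d_i$. At most $|C|$ of these lines meet $E$, and $2|C|+2\le T$. We conclude that $b$ is negligible, and so is the sum of the $a_c$ on every vertical line, every horizontal line, and every level.

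Among the rounded points, each $\lambda\theta_j$, each $t\lambda d_1$, and each $t\lambda d_3$ is alone on its vertical line. Each $t\lambda d_2$ is alone on its horizontal line. Hence $a_c$ is negligible for all $c\notin C$, and the line sums over $C$ alone are negligible.

Let $z_j=a_{\tau_j}$. By (P1), $a_c-\sigma(c)z_j$ is negligible for $c\in C_j$. By (P2), every entry of $Az$ is then negligible. Some $c\in C$ has $|a_c|=1$, so $\max_j|z_j|\ge1-e^{-\lambda}$. Also $f(\lambda\theta_j)>0$. Dividing by $e^{\lambda\theta_j\cdot\tau_j}$ and using (P4), we obtain
$$z_j\ge-(|C|+1)e^{-\lambda}.$$

Let $J=\{j:C_j\subseteq E\}$. If $j\notin J$, then some coefficient on $C_j$ is zero, so $z_j$ is negligible. Put $x_j'=\max(z_j,0)$ for $j\in J$, and $x'_j=0$ otherwise. Then $\|x'-z\|_\infty\le9Ze^{-\lambda}$, whence
$$\sum_jx'_j\ge\tfrac12,\qquad \|Ax'\|_1\le10Z^2e^{-\lambda}.$$

Suppose that no solution is supported in $J$. Then the origin is outside the convex hull of the columns $A_j$, $j\in J$. So some vector $\zeta$ satisfies $\zeta\cdot A_j\ge1$ for all $j\in J$. Taking a basic solution of these inequalities, we may assume by Cramer's rule that $\|\zeta\|_\infty\le m!\le Z!$. It follows that
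$$\tfrac12\le\zeta\cdot Ax'\le10Z^2\,Z!\,e^{-\lambda},$$
which is false because $\lambda>10Z^2$. □

By Lemmata 2.1 and 2.3,
$$g(W(A),B(A))=\operatorname{cost}(A)$$
whenever $A$ has a solution, and $g(W(A),B(A))>|C|\ge Z$ otherwise. What remains is to show that the cost is hard to approximate.

**THEOREM 2.4.** *Fix an integer $L\ge1$. Each of the following reductions produces an integer $s\ge69$ and a matrix $A$ of size between $s^L$ and $s^{L+44}$.*

*(a) There is a polynomial-time reduction from graph 3-coloring with $\operatorname{cost}(A)\le s$ on yes instances, and $\operatorname{cost}(A)\ge s^L$ on no instances.*

*(b) There is a randomized fixed-parameter reduction from $k$-clique with $\operatorname{cost}(A)\le k'$ on yes instances, where $k'\le s$ is computable from $k$ and $L$. On no instances, $\operatorname{cost}(A)\ge s^L$ with probability at least $2/3$.*

Take $L\ge45/\epsilon$. Since $s^L\le N\le s^{L+45}$, we have $s\le N^\epsilon$ and $s^L\ge N^{1-\epsilon}$. Theorem 1.1 now follows from part (a), and Theorem 1.2 from part (b).

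In all of these instances the color of $(u,v)$ is the sign of $uv(v-u)$. This is also the sign of $(e^u-1)(e^v-1)(e^v-e^u)$, which has six terms. Six freely placed Gaussians would therefore classify the points, and the whole difficulty lies in selecting from the given centers.

## 3. Sparse nonnegative solutions.

In this section we prove Theorem 2.4. We need a gap that is almost linear in the number of nonzero entries of the matrix, and we need its columns to be sparse. Several of the ingredients are familiar. Marx [11] used hashing to create a gap for a monotone problem, hashing along a binary tree goes back to Merkle [12], and Umans [16] used dispersers to amplify gaps.

We treat coloring and clique together, as *constraint problems*. There are $k$ variables over an alphabet $\Sigma$, and one constraint, possibly trivial, for each of the $k^2$ ordered pairs of variables. By adding unconstrained variables we may assume that $k$ is a power of two, larger than any constant we choose.

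A family of maps $h_1,\dots,h_R$ on a set $Y$ is *$(s,\delta)$-lossless* if
$$\frac1R\sum_{r=1}^R|h_r(X)|\ge(1-\delta)|X|\qquad\text{for all }X\subseteq Y\text{ with }|X|\le s .$$
The indices $r$ are called *seeds*. The next lemma is a form of the standard equivalence between lossless expanders and condensers [14].

**LEMMA 3.1.** *Let the family be $(s,\delta)$-lossless, and let $y$ be a random element of $Y$ with at most $s$ possible values. There are partial maps $D_r$, with $h_r(D_r(z))=z$ wherever $D_r$ is defined, such that $D_r(h_r(y))=y$ with probability at least $1-\delta$. Here $r$ is uniform and independent of $y$.*

*Proof.* List the values of $y$ by decreasing probability, and let $D_r(z)$ be the first one that $h_r$ maps to $z$. In an initial segment $X$ of the list, exactly $|h_r(X)|$ elements are decoded correctly. The distribution of $y$ is a mixture of uniform distributions on initial segments. □

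Consider the complete binary tree whose leaves are the $k$ variables, and identify each node with the set $I$ of leaves below it. A *hash tree* with values in $H$ assigns to each node $I$ an $(s,k^{-5})$-lossless family $h_{I,r}:\Sigma^I\to H$, with the same seeds at all nodes. We require the maps at the leaves to be injective. At a node $I$ with children $I_1,I_2$, we require
$$h_{I,r}(y_1y_2)=\phi_{I,r}\bigl(h_{I_1,r}(y_1),\,h_{I_2,r}(y_2)\bigr)$$
for some map $\phi_{I,r}:H^2\to H$. The tree is specified by tables of the leaf maps and of the maps $\phi_{I,r}$.

**LEMMA 3.2.** *Let $K=4k^{21}$, and let $s>\max(K,|\Sigma|)$. Given a constraint problem and a hash tree with $k^8$ seeds and $s^8$ values, one can construct in time $s^{O(1)}$ a matrix $A_0$ with entries in $\{0,1,-1\}$ and the following properties. It has at most $s^{41}$ columns, each with between $1$ and $K$ nonzero entries. A distinguished unknown $t$ is positive in every solution. If the problem is satisfiable, some solution has at most $K$ positive entries. Otherwise every solution has more than $s$.*

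*Proof.* Replace each seed by $k^2$ seeds, one for each ordered pair $(a,b)$ of variables. For such a seed, append to the hash value of $y\in\Sigma^I$ the letters $y_a$ and $y_b$, writing a blank for a variable outside $I$. This is still a hash tree, now with $R=k^{10}$ seeds and $|H|\le s^{10}$. A value at the root is *accepted* by a seed if its two letters satisfy the constraint named by that seed.

The unknowns are $t$ and the entries of the following tables, for all seeds $r,r'$:

- $P_I^{r,r'}$, indexed by $H^2$, for every node $I$;
- $Q_I^r$, indexed by $H^2$, and $V_I^{r,r'}$, indexed by $H^2\times H^2$, for every internal node $I$.

We require every table to sum to $t$. Write an index of $V_I^{r,r'}$ as $(z,z')$, with $z=(z_1,z_2)$ and $z'=(z'_1,z'_2)$. We require the marginals of this table under the five maps
$$z,\qquad z',\qquad(z_1,z_1'),\qquad(z_2,z_2'),\qquad\bigl(\phi_{I,r}(z),\phi_{I,r'}(z')\bigr)$$
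to be $Q_I^r$, $Q_I^{r'}$, $P_{I_1}^{r,r'}$, $P_{I_2}^{r,r'}$, and $P_I^{r,r'}$, respectively. At a leaf, we require $P_I^{r,r'}$ to vanish outside the pairs $(h_{I,r}(y),h_{I,r'}(y))$ with $y\in\Sigma$. At the root, we require it to vanish on pairs whose first member is not accepted by $r$.

These are homogeneous equations with coefficients $0,\pm1$. There are fewer than $K$ tables, so there are at most $K|H|^4\le s^{41}$ unknowns. The unknown $t$ occurs once for each table, and every other unknown occurs at most $2R+1\le K$ times. If $t=0$, all the nonnegative unknowns vanish. A satisfying assignment gives a solution with $t=1$ and a single $1$ in each table, placed at the hash values of that assignment.

Conversely, take a solution with at most $s$ positive entries, scaled so that $t=1$. Every table is then a probability distribution. In what follows, an equality between values of partial maps includes the assertion that they are defined.

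Let $e_0=0$ and $e_{l+1}=6e_l+2k^{-5}$. For $l\le\log_2k$ we have $e_l<6^lk^{-5}\le k^{-2}$. We claim that every node $I$ of height $l$ has partial maps $D_{I,r}:H\to\Sigma^I$, with $h_{I,r}(D_{I,r}(\xi))=\xi$ wherever defined, such that
$$\Pr\bigl[D_{I,r}(\xi)=D_{I,r'}(\xi')\bigr]\ge1-e_l . \tag{3.1}$$
Here $r,r'$ are independent and uniform, and $(\xi,\xi')$ is drawn from $P_I^{r,r'}$.

At a leaf, take the inverses of the injections $h_{I,r}$. Now let $I$ have height $l+1$, and let $G_r(z)$ be the concatenation of $D_{I_1,r}(z_1)$ and $D_{I_2,r}(z_2)$. Where it is defined,
$$h_{I,r}(G_r(z))=\phi_{I,r}(z).$$
Draw $r,r'$, and then draw $(z,z')$ from $V_I^{r,r'}$. By induction,
$$G_r(z)=G_{r'}(z') \tag{3.2}$$
with probability at least $1-2e_l$.

Fix a seed $r_0$ for which this bound still holds given $r'=r_0$. Under this conditioning $z'$ has distribution $Q_I^{r_0}$ whatever $r$ is. Hence $G_{r_0}(z')$, conditioned on being defined, is independent of $r$ and has at most $s$ possible values. Let $D_{I,r}$ be the maps that Lemma 3.1 provides for it. Given $r'=r_0$, we then have
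$$D_{I,r}(\phi_{I,r}(z))=G_r(z) \tag{3.3}$$
with probability at least $1-2e_l-k^{-5}$.

The event (3.3) involves only $r$ and $z$, and $z$ has distribution $Q_I^r$ whatever $r'$ is. So the same bound holds without the conditioning. It holds also for $(r',z')$, which has the same distribution as $(r,z)$. These two events and (3.2) hold together with probability at least $1-6e_l-2k^{-5}$. This proves (3.1).

Finally, apply (3.1) at the root. Given $r'$, the distribution of $\xi'$ is determined by $Q_I^{r'}$, so $(r',\xi')$ is independent of $r$. Fix $(r',\xi')$ so that the event in (3.1) has conditional probability greater than $1-k^{-2}$, and let $y=D_{I,r'}(\xi')$. Whenever the event occurs, $h_{I,r}(y)=\xi$, and this value is accepted by $r$. Thus $y$ is accepted by more than a fraction $1-k^{-2}$ of the seeds. Each constraint is named by a fraction $k^{-2}$ of them, so $y$ satisfies every constraint. □

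We next enlarge the gap, by making every positive unknown switch on further copies of $A_0$.

**LEMMA 3.3.** *Let $A_0$ be as in Lemma 3.2, with $n_0$ columns, and let $M=s^{L+1}$. Suppose we are given an $(s^L,\frac12)$-lossless family of $R'$ maps from $[M]\times[n_0]$ to $[M]$. Put*
$$k'=4(K+R'+2)(L+1)K(KR')^L,$$
*and assume that $s\ge k'$. Then one can construct in time $s^{O(L)}$ a matrix $A$ of size between $s^L$ and $s^{L+44}$, with $\operatorname{cost}(A)\le k'$ if the constraint problem is satisfiable, and $\operatorname{cost}(A)\ge s^L$ otherwise.*

*Proof.* Arrange copies of $A_0$ in layers $0,\dots,L$, with one copy in layer $0$ and $M$ copies in each other layer. Name the unknowns of each layer by elements of $[M]\times[n_0]$. For copy $v$ of layer $l+1$, add an equation saying that its unknown $t$ is the sum of those unknowns of layer $l$ that some map of the family sends to $v$.

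Each column now has at most $K+R'+1\le s$ nonzero entries. The size is therefore at least $M$, and at most $(L+1)M\cdot s^{41}\cdot s\le s^{L+44}$.

If the problem is satisfiable, go through the layers in order, giving each copy the appropriate multiple of the sparse solution of $A_0$. Layer $l$ then has at most $K(KR')^l$ positive unknowns, so the cost is at most $k'$.

Otherwise, take any solution, and let $p_l$ be the number of positive unknowns in layer $l$. If layer $0$ vanished, so would all the others. Hence $p_0>s$. By losslessness, at least $\frac12\min(p_l,s^L)$ copies in layer $l+1$ have $t>0$. Each of them has more than $s$ positive unknowns, so
$$p_{l+1}\ge\tfrac s2\min(p_l,s^L).$$
It follows that $p_L\ge s(s/2)^L\ge s^L$, since $s\ge k'\ge2^L$. □

It remains to supply the lossless families. For the deterministic reduction we use the following result of Guruswami, Umans, and Vadhan [8, Theorem 3.3].

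**THEOREM 3.4.** *Let $\Pi$ be an irreducible polynomial of degree $n$ over $\mathbb F_q$, and let $\beta\ge2$ and $m\ge1$ be integers. For $r\in\mathbb F_q$ and a polynomial $y$ of degree less than $n$, put*
$$h_r(y)=\bigl((y^{\beta^i}\bmod\Pi)(r)\bigr)_{0\le i<m}\in\mathbb F_q^m .$$
*This family is $(\beta^m,\ (n-1)(\beta-1)m/q)$-lossless.*

When $q$ and $\beta$ are powers of two, the maps $h_r$ are additive, and $\Pi$ can be found in deterministic polynomial time [13].

*Proof of Theorem 2.4.* (a) Let $R'=k^{L+1}$, so that $k'=k^{O(L^2)}$. Choose a constant $m$, depending only on $L$, such that $s=k^m\ge k'$. We may assume that $k\ge84m^2$.

For the hash tree, apply Theorem 3.4 with $n=\beta=k$ and $q=k^8$. The family has $k^8$ seeds and $s^8$ values, and it is $(s,k^{-5})$-lossless. Identify the three colors with distinct field elements, and identify $y\in\Sigma^I$ with the polynomial $\sum_{a\in I}y_aX^{a-1}$. Use the maps $h_r$ at the internal nodes, and any injection at the leaves. Just above the leaves, $\phi_{I,r}$ is computed directly. Higher up it is addition.

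For Lemma 3.3, apply Theorem 3.4 with $n=42m$, $\beta=k^L$, and $q=k^{L+1}$. There are $R'$ seeds and $q^m=M$ values, and the domain has $q^n\ge s^{L+42}\ge Mn_0$ elements. The family is $(s^L,\frac12)$-lossless because $42m^2/k\le\frac12$. Lemmata 3.2 and 3.3 now give part (a).

(b) Let $R'=2(L+44)$, so that $k'$ depends only on $k$ and $L$. Let $s$ be the least integer larger than $|\Sigma|$, $k'$, $2^{R'}$, and $2^{k^8}$. We choose the maps at random, using the following estimate.

Let $\psi_1,\dots,\psi_R:Y\to Y'$ be fixed, and let $\phi_1,\dots,\phi_R:Y'\to H$ be independent uniformly random maps. Let $s_0$ and $\kappa$ be positive integers. Call a nonempty set $X\subseteq Y$ with $|X|\le s_0$ *bad* if
$$\sum_r|\phi_r(\psi_r(X))|\le\sum_r|\psi_r(X)|-\kappa|X| .$$
Reveal the at most $R|X|$ relevant values one at a time. Each repeats an earlier value of the same map with conditional probability at most $s_0/|H|$, and a bad set needs $\kappa|X|$ repetitions. The probability that there is a bad set is therefore at most
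$$\sum_{i\ge1}\Bigl(|Y|\,2^R\,(s_0/|H|)^\kappa\Bigr)^i . \tag{3.4}$$

For Lemma 3.3, let each $\psi_r$ be the identity on $Y=[M]\times[n_0]$. Take $H=[M]$, $s_0=s^L$, $R=R'$, and $\kappa=L+44$. Then (3.4) is at most $2/s$, and a family with no bad set is $(s^L,\frac12)$-lossless.

For the hash tree, take $|H|=s^8$, $s_0=s$, $R=k^8$, and $\kappa=k^2$. Use injections at the leaves, and choose the maps $\phi_{I,r}$ from the bottom up. At node $I$, let $\psi_r$ send a string in $Y=\Sigma^I$ to the pair of hash values of its halves. Since $|Y|\le s^k$, the bound (3.4) is again at most $2/s$.

Suppose that the families at both children are $(s,\delta)$-lossless, and let $|X|\le s$. Apply Lemma 3.1 to each half of a uniform element of $X$. Both halves are recovered with probability at least $1-2\delta$, and for each seed the recovered strings have distinct images. So the $\psi_r$ are $(s,2\delta)$-lossless. If there is no bad set, the family at $I$ is then $(s,2\delta+k^{-6})$-lossless. By induction, the loss at height $l$ is at most $(2^l-1)k^{-6}<k^{-5}$.

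All the choices succeed with probability at least $1-2k/s\ge2/3$. Neither the size bounds nor the bound for satisfiable problems uses losslessness, so these hold for every outcome. The running time is $s^{O(L)}$, which is fixed-parameter time. □

## 4. Monomials and free variables.

The other extra functions proposed in [6] are monomials. In the *monomial selection problem* we are given white and black points with positive rational coordinates, and a list of nonconstant monomials. We seek a linear inequality, in as few of the listed monomials as possible, that separates the points. The optimum is infinite if there is no such inequality. Here $N$ denotes the number of points plus the length of the list.

In one variable Descartes' rule solves the problem exactly: if the color changes $r$ times, then $r$ monomials are needed, and any $r$ will do. In two variables our construction applies again.

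**THEOREM 4.1.** *Theorems 1.1 and 1.2 hold for monomial selection in two variables, even when all degrees are bounded by a polynomial in $N$.*

*Proof.* List the monomials $X^uY^v$ for $(u,v)\in C$. Under the substitution $(X,Y)=(e^{p_1},e^{p_2})$ they become the functions $e^{c\cdot p}$. As data, take the images of the points $\lambda\theta_j$ and $q_{i,t}$, with the same colors. To make the coordinates rational, replace $\lambda$ by $\lambda\ln4$, and take $\eta=\ln(1+2^{-Z^\gamma})$ for a large enough constant $\gamma$. The coordinates then have polynomially many bits, and $N$ has the same value as before.

Lemma 2.1 is unchanged. In Lemma 2.3 the centers now lie in $C$, and the threshold is one more exponential, centered at the origin. These centers are integral, so the distinct exponents along each of the three lines differ by at least $1$. Lemma 2.2 applies, since $2(|C|+1)+2\le T$. The origin is alone on its vertical line, so its coefficient is negligible. The rest of the proof never evaluates $f$ at a point of $C$, and goes through as before. The result follows from Theorem 2.4. □

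The values of these monomials at the data points are rationals of polynomial length. Theorem 4.1 therefore gives the same gaps for the general smallest separating inequality problem of [6].

In the *version with free variables*, some of the available functions are marked, and only the unmarked ones are counted. The $W[P]$-hardness proved in [6] for arbitrary variables holds already in the plane, under deterministic reductions.

**THEOREM 4.2.** *With free variables, selecting Gaussians centered at data points in the plane, and selecting listed monomials in two variables, are both hard for $W[P]$.*

*Proof.* As in [6], we start from the $W[P]$-complete problem of deciding whether a monotone circuit has a satisfying assignment with at most $k$ true inputs. We may assume that $k$ is at most the number of inputs, that each gate has two distinct predecessors, and that the output is not an input.

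Take an unknown $x_i$ for each input and each gate. If gate $i$ has predecessors $j$ and $l$, require $x_i\le x_j+x_l$ for an OR gate, and require $x_i\le x_j$ and $x_i\le x_l$ for an AND gate. Require also $x_i\le x_{\rm out}$ for each input $i$. Nonnegative slack unknowns turn these inequalities into a system $Ax=0$ with coefficients $0,\pm1$.

The truth values under a satisfying assignment give a solution. Conversely, every solution has $x_{\rm out}>0$, since otherwise all its entries vanish. Set the inputs with $x_i>0$ to true. By induction every gate with $x_i>0$ is true, so the circuit is satisfied.

Apply the construction of Section 2, or that of Theorem 4.1, to $A$. Mark every point of $C$ except the tips of the input columns. The marked points and any $k$ others number at most $|C|$. By Lemmata 2.1 and 2.3, some such set suffices if and only if some solution has at most $k$ positive input entries. □
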